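# Fundamental Limits of Over-the-Air Federated Multi-Task Learning with Linear Encoders in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air federated multi-task learning superimposes compressed updates of $N$ tasks on one uplink, in the hope of training $N$ models for the price of one. We study all schemes in which each channel use carries an adaptively chosen linear functional of the losses. The channel is noiseless and the decoder is unrestricted. Consider independent quadratic tasks with Gaussian Hessians, limiting condition number $\kappa$ and dimension $d\to\infty$. For integer $t$, the least relative squared error after $tNd$ channel uses lies between $e^{-\nu(t+1)}$ and $e^{-\nu t}$, where $(e^\nu-1)/\nu=((\sqrt\kappa+1)/(\sqrt\kappa-1))^2$. Time division attains the upper value. It follows that, for worst-case quadratics with $\kappa\ge2$ and $d$ polynomially large in $N\kappa/\varepsilon$, no linear scheme reaches relative error $\varepsilon$ with less than half the leading-order cost of Chebyshev iteration. For smooth convex tasks coupled by a learned task covariance, we determine the optimal cost up to an absolute constant, assuming weak regularization, high accuracy and high dimension. This cost can grow as $\sqrt N$, and time division again attains it. Nonlinear device operations, such as top-$k$ selection, are not covered.

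**Index Terms**—Federated multi-task learning, over-the-air computation, adaptive linear measurements, lower bounds.

## I. Introduction

When edge devices train a model together, the uplink to the edge server (ES) is usually the scarcest resource. Over-the-air computation eases this shortage, since one analog channel use delivers one coordinate of the aggregated gradient, however many devices transmit [2]. In federated multi-task learning (FMTL) [3], [4], $N$ models compete for this uplink. Ma et al. [1] proposed to sparsify and compress the $N$ gradients, superimpose them, and separate them at the ES by turbo compressed sensing. In their experiments the overhead is about $1/N$ of that of time division. This raises the question of how many channel uses $N$ tasks really need, and how much superposition can save.

Linear encoders are the natural class for this question, because they commute with aggregation. They include the compression and superposition stages of [1], gradient sketches [5], low-rank compression [6], masks chosen by the ES, and sketches of Hessians. For a quadratic loss, each channel use is then a general linear measurement of the Hessian.

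Earlier converses do not settle this model, even for one task. The information-based study of linear systems [7], [8] counts whole matrix-vector products. After progress in [9], the authors in [10], [11] showed that randomized algorithms need order $\sqrt\kappa\ln(1/\varepsilon)$ products. These bounds leave open whether each product can be replaced by far fewer than $d$ measurements. The authors in [12] allowed general linear measurements, but bounded the number of rounds for low-rank recovery. The bit bounds in [13], [14] and the over-the-air bounds in [15] depend on finite precision or channel noise. Distributed algorithms for trace-norm multi-task learning were given in [16].

In this paper, we prove a converse for all adaptive linear schemes. Theorem 1 gives the exact error exponent for $N$ independent Gaussian quadratic tasks as $d\to\infty$. On these tasks, time division with one extra gradient per task outperforms every superposition scheme. Corollary 1 gives the worst-case cost of quadratic tasks within a factor of two at leading order. For $N=1$, it shows that solving a positive definite system takes $\Omega(d\sqrt\kappa\ln(1/\varepsilon))$ linear measurements of its matrix, when $\kappa\ge2$, $\varepsilon\le1/100$ and $d$ is polynomially large in $\kappa/\varepsilon$. To our knowledge, no such bound was known for general linear measurements.

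We then treat the objective of [1], in which the task covariance is learned. Theorem 2 determines its cost up to an absolute constant, for weak regularization, small $\varepsilon$ and large $d$. There, $N$ tasks can cost about $\sqrt N$ times as much as one, and this saving requires no superposition.

The main new step is to show that a fixed fraction of the remaining uncertainty is always spread evenly over all directions, whatever has been measured. A log-determinant argument then limits the progress per channel use. Several tools are borrowed: Wigner matrices as hard instances [17], Gaussian conditioning [18], and the Dyson equation for correlated Gaussian matrices [19]. Our first scheme uses the sequential ordering of successive over-relaxation [20]. Our second adapts the accelerated variance reduction of [21], [22].

Our converses do not cover top-$k$ selection, quantization or repeated local steps at the devices. They therefore do not contradict the experiments in [1].

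Section II gives the model and Section III a time-division scheme. Section IV analyzes all linear schemes, and Section V treats coupled tasks. Section VI evaluates the bounds.

*Notations*: We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Also, $|\Theta|=(\Theta^T\Theta)^{1/2}$, $e_n$ is the $n$-th basis vector, and $\bigoplus$ forms a block-diagonal matrix. The letters $C,c$ denote positive absolute constants that may change between uses.

## II. System Model

### A. Federated Multi-Task Learning

Device $m\in\{1,\dots,M\}$ holds a loss $\mathcal L_{nm}$ on $\mathbb R^d$ for task $n\in\{1,\dots,N\}$, where $d\ge N$. An instance is *admissible* if the local losses are differentiable and each $\mathcal L_n=\sum_m\mathcal L_{nm}$ is convex with an $L$-Lipschitz gradient. For $\Theta=[\theta_1,\dots,\theta_N]$, put $\mathcal L(\Theta)=\sum_n\mathcal L_n(\theta_n)$.

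The formulation in [1], [3] penalizes $\operatorname{tr}(\Theta\Omega^{-1}\Theta^T)$, where the task covariance $\Omega\succ0$ has unit trace and is also optimized. The infimum of this penalty over $\Omega$ is $\|\Theta\|_*^2$. The goal is thus the minimizer $\Theta^\star$ of
$$F(\Theta)=\mathcal L(\Theta)+h(\Theta),\qquad h(\Theta)=\tfrac{\lambda_1}2\|\Theta\|_F^2+\tfrac{\lambda_2}2\|\Theta\|_*^2, \tag{1}$$
where $\lambda_1>0$ and $\lambda_2\ge0$. We set
$$\lambda=\lambda_1+N\lambda_2,\qquad \kappa=1+L/\lambda. \tag{2}$$

### B. Over-the-Air Channel Model

As in [1], the downlink is error-free and is not counted. In the $i$-th real channel use of a *linear scheme*, the ES receives
$$r_i=\sum_{m=1}^M\ell_{im}(\mathcal L_{1m},\dots,\mathcal L_{Nm}). \tag{3}$$
The $\ell_{im}$ are arbitrary linear functionals, chosen measurably from $r_1,\dots,r_{i-1}$ and a random seed. The output $\hat\Theta$ is any measurable function of the seed and the received values. The scheme uses *time division* if each channel use involves only one task.

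Fading and noise that are independent of the losses can be simulated from the seed, so our converses also hold in their presence. Our achievability results use the noiseless channel (3).

Let $T^\star(\varepsilon)$ be the least $T$ for which some linear scheme with $T$ channel uses achieves $\|\hat\Theta-\Theta^\star\|_F\le\varepsilon\|\Theta^\star\|_F$ with probability at least $1/2$ on every admissible instance.

### C. Gaussian Tasks

Fix $\rho\in(0,1)$, and put $z=\rho+1/\rho$ and $\sigma=(z-2)/2$. Let $W_1,\dots,W_N$ be independent symmetric $d\times d$ matrices. Their entries on and above the diagonal are independent centered Gaussians, with variance $2/d$ on the diagonal and $1/d$ elsewhere. The *Gaussian tasks* have the objectives
$$\tfrac12\theta^T(zI-W_n)\theta-e_n^T\theta, \tag{4}$$
split equally among the devices. Their limiting condition number is $((1+\rho)/(1-\rho))^2$. By [23],
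$$\Pr(\|W_n\|\ge2+s)\le2e^{-ds^2/4},\qquad s>0. \tag{5}$$

Define $\varphi(s)=1/(z-\min\{s,2+\sigma\})$, $x_n=\varphi(W_n)e_n$ and $X=[x_1,\dots,x_N]$. Then $\|x_n\|\le1/\sigma$ always, and $x_n$ minimizes (4) whenever $\|W_n\|\le2+\sigma$.

## III. Proposed Transmission Scheme

The Gaussian tasks are served one after another, so we drop the task index. Split the coordinates into $p$ groups, each of size at most $\lceil d/p\rceil$. The ES starts from $\bar x^{(0)}=\mathbb Ex$.

### A. Operations at Devices

In slot $k=1,2,\dots$, each device evaluates its gradient at $\bar x^{(k-1)}$. It transmits only the coordinates in group $k\bmod p$.

### B. Operations at ES

After slot $k$, the ES broadcasts the posterior mean $\bar x^{(k)}$ of $x$. It outputs $\bar x^{(tp)}$ after $t$ passes through the groups. All tasks together take $tNd$ channel uses. We do not count computation at the ES.

## IV. Performance Analysis

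### A. Posterior of the Hessians

Fix any linear scheme with $T\le tNd$ channel uses, fix its seed, and run it on the Gaussian tasks. Put
$$A=\frac{N(1+t)}{\rho(1-\rho)}.$$
A random scalar or vector is *negligible* if its expected norm is at most $A^Cd^{-c}$. We write $U\approx V$ if $U-V$ is negligible. Negligibility is preserved by conditional expectations, square roots, sums over tasks, and factors bounded by $A^C$.

Each $r_i$ is a known affine function of $\mathbf W=(W_1,\dots,W_N)$. Gram–Schmidt orthogonalization turns the measurements into mutually orthogonal tuples $\mathbf B_i=(B_{i1},\dots,B_{iN})$ of symmetric matrices. Each tuple has total Frobenius norm one or zero, and is determined by $r_1,\dots,r_{i-1}$. Let $\Pi_j$ project onto the span of the first $j$ tuples, and let $\mathbb E_j$ condition on $r_1,\dots,r_j$.

The tuple $\mathbf W$ is an isotropic Gaussian with variance $2/d$ in each direction. By induction on $j$, we have $\mathbb E\|\Pi_j\mathbf W\|_F^2\le2j/d$, and the conditional law of $\mathbf W$ is that of
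$$\Pi_j\mathbf W+(I-\Pi_j)\mathbf W', \tag{6}$$
where $\mathbf W'$ is an independent copy of $\mathbf W$.

Fix $j$ and a task $n$, and drop these indices. Write $b=e_n$ and $R=\varphi(W)$. A bar denotes $\mathbb E_j$. Put $\tilde W=W-\bar W$ and $\Sigma=\frac2d\sum_{i\le j}B_i^2$. For a fixed symmetric $D$, (6) gives
$$\mathbb E_j[\tilde WD\tilde W]=\frac{\operatorname{tr}D}dI+\frac Dd-\frac2d\sum_{i\le j}B_iDB_i. \tag{7}$$
In particular, $S:=\mathbb E_j\tilde W^2=(1+1/d)I-\Sigma$ is positive semidefinite, so $\|\Sigma\|\le2$. Also, $\operatorname{tr}\Sigma\le2tN$.

The function $\varphi$ is $\sigma^{-2}$-Lipschitz, and hence so is $W\mapsto R$ in the Frobenius norm. By (6) and the Gaussian Poincaré inequality, a $1$-Lipschitz function of $\mathbf W$ has conditional variance at most $2/d$. The conditional covariance of $x$ is thus at most $2\sigma^{-4}I/d$. Therefore
$$(x-\bar x)^T\Sigma(x-\bar x)\approx0,\qquad u^T(x-\bar x)\approx0 \tag{8}$$
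for any $u$ known at time $j$ with $\|u\|\le2/\sigma$.

The mean spectral distribution of $W$ is within $Cd^{-1/4}$ of the semicircle law in Kolmogorov distance [24]. The bounded monotone functions $\varphi$ and $\varphi^2$ have semicircle integrals $\rho$ and $G:=\rho^2/(1-\rho^2)$. Orthogonal invariance and the Poincaré inequality then give
$$\operatorname{tr}R/d\approx\rho,\qquad b^Tx\approx\rho,\qquad\|x\|^2\approx G. \tag{9}$$
Comparing (6) with $\mathbf W'$ gives $\mathbb E\|\bar R-\mathbb ER\|_F^2\le\sigma^{-4}\mathbb E\|\Pi_j(\mathbf W-\mathbf W')\|_F^2\le4tN\sigma^{-4}$. Since $\mathbb ER$ is a multiple of $I$,
$$\|\bar R-\rho I\|_F^2/d\approx0. \tag{10}$$

### B. Estimation Error Analysis

We first obtain an error formula that holds for every linear scheme.

**Lemma 1.** *For each task and each $j\le T$,*
$$\|x-\bar x\|^2\approx\|x\|^2-\|\bar x\|^2\approx\rho^2x^TSx\approx\rho^2\big(\|x-\bar x\|^2+\bar x^TS\bar x\big). \tag{11}$$

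*Proof:* We first show that
$$(\rho^{-1}I+\rho\Sigma-\bar W)\bar x\approx b. \tag{12}$$
Conditionally, write $\tilde W=\sum_k\gamma_kD_k$ with independent standard normal $\gamma_k$, where $\sum_k\|D_k\|_F^2\le d+1$. Gaussian integration by parts gives $\mathbb E_j[\tilde Wx]=\sum_kD_k\mathbb E_j[\partial x/\partial\gamma_k]$.

When $\|W\|<2+\sigma$, we have $(zI-W)x=b$ and $\partial x/\partial\gamma_k=RD_kx$. Otherwise, $\|(zI-W)x-b\|\le\|W\|/\sigma$ and $\|\partial x/\partial\gamma_k\|\le\sigma^{-2}\|D_k\|_F$. By (5), the second case contributes negligibly. Using (7),
$$(zI-\bar W)\bar x-b\approx\mathbb E_j\Big[\frac{\operatorname{tr}R}dx+\frac{Rx}d\Big]-\frac2d\sum_{i\le j}B_i\,\mathbb E_j[RB_ix].$$
By (9), the first term on the right is $\approx\rho\bar x$. The subtracted term equals $\rho\Sigma\bar x+\frac2d\sum_iB_iy_i$, where
$$y_i=\mathbb E_j[RB_i(x-\bar x)]+(\bar R-\rho I)B_i\bar x.$$
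Cauchy–Schwarz gives $\|\frac2d\sum_iB_iy_i\|^2\le\|\Sigma\|\,\frac2d\sum_i\|y_i\|^2$. Bessel's inequality gives $\sum_i(w^TB_i\bar x)^2\le\|w\|^2\|\bar x\|^2$ for any $w$. Applying this to the rows of $\bar R-\rho I$,
$$\frac2d\sum_i\|y_i\|^2\le\frac2{\sigma^2}\mathbb E_j\big[(x-\bar x)^T\Sigma(x-\bar x)\big]+\frac4d\|\bar R-\rho I\|_F^2\|\bar x\|^2.$$
This is negligible by (8) and (10). Since $z-\rho=1/\rho$, we obtain (12).

Next let $\rho'=(1-\delta)\rho$ with $0<\delta\le1/2$. Define $x'$ like $x$, using $z'=\rho'+1/\rho'$ and the same cutoff $2+\sigma$. The proofs of (9) and (12) apply to $(\rho',x')$, uniformly in $\delta$. Take the inner product of each version of (12) with the posterior mean from the other version, and subtract. The symmetric matrix $\bar W$ cancels, leaving
$$(\rho-\rho')\Big[\bar x'^T\Big(\frac1{\rho\rho'}I-\Sigma\Big)\bar x-1\Big]\approx0.$$
If the expected error here is at most $A^Cd^{-c}$, choose $\delta=d^{-c/2}/2$. Since $\|x'-x\|\le2\delta/(\rho\sigma^2)$, we obtain
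$$\|\bar x\|^2\approx\rho^2(1+\bar x^T\Sigma\bar x).$$
By (9), we also have $\|x\|^2\approx\rho^2(1+\|x\|^2)$. By (8), $\bar x^T\Sigma\bar x\approx x^T\Sigma x$. Subtraction gives the middle relation in (11). The outer two follow from (8). ∎

For $U=[u_1,\dots,u_N]$, let $c_i(U)\in\mathbb R^{Nd}$ stack the vectors $\sqrt2B_{in}u_n$, and define
$$\Gamma_j(U)=\bigoplus_n\big(\|u_n\|^2I+u_nu_n^T\big)-\sum_{i\le j}c_i(U)c_i(U)^T. \tag{13}$$
For fixed $U$, the matrix $\Gamma_j(U)/d$ is the conditional covariance of the stacked vectors $W_nu_n$. Hence $\Gamma_j(U)\succeq0$ for all $U$. Restoring the indices on $S$, put $a_{nj}=x_n^TS_{nj}x_n\ge0$. The $n$-th diagonal block of $\Gamma_j(X)$ has trace $d\,a_{nj}$. The next lemma shows that a fraction $\rho^2$ of this trace is spread evenly.

**Lemma 2.** *For each $j\le T$, there is a random matrix $\Xi_j\succeq0$ with $\operatorname{tr}\Xi_j/d\approx0$ and*
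$$\Gamma_j(X)+\Xi_j\succeq\rho^2\bigoplus_na_{nj}I. \tag{14}$$

*Proof:* Let $Y$ and $Y_0$ have columns $c_i(X)$ and $c_i(\bar X)$ for $i\le j$. Both have squared Frobenius norm at most $2Nd/\sigma^2$, and $\|Y-Y_0\|_F^2/d\approx0$ by (8). Hence $\|YY^T-Y_0Y_0^T\|_*/d\approx0$. The terms $x_nx_n^T$ and $\bar x_n\bar x_n^T$ have total nuclear norm at most $2N/\sigma^2$. By (13) and Lemma 1,
$$\Gamma_j(X)=\Gamma_j(\bar X)+\rho^2\bigoplus_na_{nj}I+D,$$
where $D$ is symmetric and $\|D\|_*/d\approx0$. Take $\Xi_j=|D|$ and use $\Gamma_j(\bar X)\succeq0$. ∎

### C. Convergence Analysis

Let $\nu>0$ solve
$$\frac{e^\nu-1}\nu=\frac1{\rho^2}. \tag{15}$$
The left side equals $\int_0^1e^{\nu s}ds$, which lies strictly between $e^{\nu/2}$ and $e^\nu$. Thus
$$2\ln(1/\rho)<\nu<4\ln(1/\rho). \tag{16}$$

**Theorem 1.** *Consider $N$ Gaussian tasks.*

*(a) There are absolute constants $C,c>0$ such that, with $\eta=A^Cd^{-c}$, every linear scheme with at most $tNd$ channel uses satisfies, with probability at least $1-\eta$,*
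$$\|\hat\Theta-X\|_F^2\ge(\rho^2e^{-\nu t}-\eta)\|X\|_F^2.$$

*(b) Fix $N$, $\rho$, an integer $t\ge0$ and $\delta>0$. For any sufficiently large fixed $p$, the scheme of Section III satisfies, with probability tending to one as $d\to\infty$,*
$$\|\hat\Theta-X\|_F^2\le(e^{-\nu t}+\delta)\|X\|_F^2.$$

*Proof:* See Appendix A. ∎

By (16), $e^{-\nu(t+1)}<\rho^2e^{-\nu t}$. So for integer $t$ and large $d$, time division with $(t+1)Nd$ channel uses is more accurate on these tasks than every linear scheme with $tNd$ uses. The worst case is as follows.

**Corollary 1.** *Restrict the losses to quadratics. Let $\lambda_2=0$, $\kappa\ge2$, $0<\varepsilon<1$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $d\ge(N\kappa/\varepsilon)^C$, then*
$$\frac{Nd}2\left(\frac{\ln(1/(2\varepsilon))}{\ln(1/\rho)}-1\right)\le T^\star(\varepsilon)\le Nd\left\lceil\frac{\ln(2/\varepsilon)}{\ln(1/\rho)}\right\rceil. \tag{17}$$

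*Proof:* Chebyshev iteration has relative error at most $2\rho^k$ after $k$ gradients per task, which gives the upper bound.

For the lower bound, put $w=2+d^{-1/3}$ and
$$\mathcal L_n(\theta)=\frac L{2w}\Big(\tfrac12\theta^T(wI-W_n)\theta-e_n^T\theta\Big). \tag{18}$$
Adding $\frac\lambda2\|\theta\|^2$ gives a multiple of (4), with a parameter $\rho_d$ satisfying $\rho_d+1/\rho_d=\frac w2(\rho+1/\rho)$. The inequality $\cosh(y+s)\ge(1+s^2/2)\cosh y$ for $y,s\ge0$ gives $\rho e^{-d^{-1/6}}\le\rho_d\le\rho$. By (5), with probability at least $0.99$, the instance is admissible and $\Theta^\star=X$.

Define $t$ by $\rho^{2t+1}=2\varepsilon$. We may assume $t\ge0$, and then $t\le\sqrt\kappa\ln(1/\varepsilon)$. By Theorem 1(a) and (16), with probability at least $0.99$, a scheme with at most $tNd$ uses has relative squared error at least
$$4\varepsilon^2e^{-(4t+2)d^{-1/6}}-\eta\ge2\varepsilon^2.$$
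It therefore cannot succeed with probability $1/2$ on every admissible instance. ∎

## V. Optimization for Coupled Tasks

### A. Problem Formulation

We now take $\lambda_2>0$ and minimize the number of channel uses for the full objective (1). The ES does not know the optimal task covariance in advance.

**Theorem 2.** *Let $\lambda_1,\lambda_2>0$ and $L\ge\lambda_1+N\lambda_2$. There is $\varepsilon_0=\varepsilon_0(N,L,\lambda_1,\lambda_2)>0$ such that, for each $\varepsilon\le\varepsilon_0$ and all sufficiently large $d$,*
$$\frac15\le\frac{T^\star(\varepsilon)}{dN\sqrt{L/(\lambda_1+N\lambda_2)}\,\ln(1/\varepsilon)}\le900.$$
*A time-division scheme attains the upper bound.*

If also $\lambda_1\le\lambda_2$, the cost has order $d\sqrt{NL/\lambda_2}\ln(1/\varepsilon)$, which is $\sqrt N$ times that of one task.

### B. Algorithm Design

Put $\Delta(\Theta)=F(\Theta)-F(\Theta^\star)$ and
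$$\delta=\min\Big\{\frac1{4N},\ \frac{\sqrt{\lambda_1\lambda_2/(8N)}}{L+\lambda_1}\Big\}.$$
The ES first runs the proximal gradient method from zero with step $1/L$. Each step contracts the distance to $\Theta^\star$ by $(1+\lambda_1/L)^{-1}$. After a number of steps independent of $d$ and $\varepsilon$, it has a point $\Theta_0$ with
$$\|\Theta_0-\Theta^\star\|_F\le\delta\|\Theta^\star\|_F,\qquad\Delta(\Theta_0)\le\tfrac L2\|\Theta^\star\|_F^2. \tag{19}$$
By (19), $\Theta_0=0$ exactly when $\Theta^\star=0$, and in that case the ES stops. Otherwise it sets
$$s_0=\|\Theta_0\|_*,\qquad\Omega=\frac{|\Theta_0|}{2s_0}+\frac I{2N},\qquad Q=\lambda_1I+\lambda_2\Omega^{-1}.$$
Let $\mathcal B$ be the Frobenius ball of radius $s_0/(2N)$ about $\Theta_0$. Let $P$ project onto the column space of $\nabla\mathcal L(\Theta_0)+\lambda_1\Theta_0$, and put $P^\perp=I-P$. Define a Euclidean norm by
$$\|E\|_Q^2=\lambda_1\|PE\|_F^2+\|P^\perp EQ^{1/2}\|_F^2=\lambda_1\|E\|_F^2+\lambda_2\|P^\perp E\Omega^{-1/2}\|_F^2.$$

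**Proposition 1.** *We have $\Theta^\star\in\mathcal B$, and $\|\Theta-\Theta^\star\|_Q^2\le16\Delta(\Theta)$ for all $\Theta\in\mathcal B$.*

*Proof:* Put $s=\|\Theta^\star\|_*$ and $E=\Theta-\Theta^\star$. By (19), $s/2\le s_0\le2s$ and $\Theta^\star\in\mathcal B$. Optimality gives $\nabla\mathcal L(\Theta^\star)+\lambda_1\Theta^\star=-\lambda_2sZ$, where $\|Z\|\le1$ and $\langle Z,\Theta^\star\rangle=s$. By (19), $\|P^\perp Z\|\le(L+\lambda_1)\delta/\lambda_2$. With $g=\|\Theta\|_*-\langle Z,\Theta\rangle$, strong convexity gives
$$\Delta(\Theta)\ge\tfrac{\lambda_1}2\|E\|_F^2+\lambda_2\big(\tfrac12\|\Theta\|_*^2+\tfrac12s^2-s\langle Z,\Theta\rangle\big)\ge\tfrac{\lambda_1}2\|E\|_F^2+\lambda_2sg. \tag{20}$$

We use the inequality $\big\||U|-|V|\big\|_F\le\sqrt2\|U-V\|_F$ from [25]. It shows that $|\Theta|\preceq2s_0\Omega$ on $\mathcal B$. Write $\Theta=O|\Theta|$ with $O^TO=I$. Then
$$\|(\Theta-Z|\Theta|)\Omega^{-1/2}\|_F^2\le2s_0\operatorname{tr}\big((O-Z)|\Theta|(O-Z)^T\big)\le4s_0g.$$
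At $\Theta^\star$ we have $g=0$, so $\Theta^\star=Z|\Theta^\star|$. Hence $E=(\Theta-Z|\Theta|)+Z(|\Theta|-|\Theta^\star|)$. Since $\Omega^{-1}\preceq2NI$,
$$\|P^\perp E\Omega^{-1/2}\|_F^2\le16sg+8N\|P^\perp Z\|^2\|E\|_F^2\le16sg+\tfrac{\lambda_1}{\lambda_2}\|E\|_F^2.$$
Combining this with (20) proves the claim. ∎

Set $\tau=\frac12\sqrt{\lambda/L}$, $J=\lceil\lambda/\lambda_1\rceil$, $\beta=3\lambda/(4J)$ and $K=\lceil18/\tau\rceil$. Task $n$ is scheduled with probability $\pi_n=\beta(Q^{-1})_{nn}$. This is at most one because $\beta\le\lambda_1$.

**Algorithm 1: One stage, started from $V_0\in\mathcal B$**

1. Set $Y=V_0$.
2. For each epoch $k=0,\dots,K-1$, set $V=V_k$, aggregate $\nabla\mathcal L(V)$, and repeat the following $J$ times.
   - Put $\Phi=\tau Y+(1-\tau)V$, and draw independent $\chi_n\sim\mathrm{Bernoulli}(\pi_n)$.
   - Aggregate $P\nabla\mathcal L(\Phi)$ in at most $N^2$ channel uses. For each $n$ with $\chi_n=1$, aggregate column $n$ of $\nabla\mathcal L(\Phi)$.
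   - With $D=\nabla\mathcal L(\Phi)-\nabla\mathcal L(V)$, form $\Psi=\nabla\mathcal L(V)+PD+P^\perp D\operatorname{diag}(\chi_n/\pi_n)$.
   - Compute $Y^+=\arg\min_{U\in\mathcal B}\{\langle\Psi,U\rangle+h(U)+\frac J{2\tau}\|U-Y\|_Q^2\}$.
   - Record $\Phi^+=\tau Y^++(1-\tau)V$, and set $Y=Y^+$.

   Let $V_{k+1}$ be the average of the $J$ recorded points.
3. Output the average $\bar V$ of $V_0,\dots,V_{K-1}$.

**Proposition 2.** *A stage returns $\bar V\in\mathcal B$ with $\mathbb E\Delta(\bar V)\le\Delta(V_0)/2$. If $d\ge4JN$, its expected number of channel uses is at most $74Nd\sqrt{L/\lambda}$.*

*Proof:* All iterates lie in $\mathcal B$ by convexity. Put $L'=L/\beta$. Then $\mathcal L$ is $L'$-smooth in $\|\cdot\|_Q$, and $3\tau^2L'=J$. Let $\|\cdot\|_{Q^*}$ be the dual norm, and put
$$H=\mathcal L(V)-\mathcal L(\Phi)-\langle\nabla\mathcal L(\Phi),V-\Phi\rangle\ge0.$$
Conditionally on the past, $\Psi$ has mean $\nabla\mathcal L(\Phi)$. Smoothness and convexity give $\|D\|_F^2\le2LH$, so
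$$\mathbb E\|\Psi-\nabla\mathcal L(\Phi)\|_{Q^*}^2\le\sum_n\frac{(Q^{-1})_{nn}}{\pi_n}\|De_n\|^2\le2L'H. \tag{21}$$
Smoothness and Young's inequality give
$$\mathcal L(\Phi^+)\le\mathcal L(\Phi)+\tau\langle\Psi,Y^+-Y\rangle+\tfrac J2\|Y^+-Y\|_Q^2+\tfrac1{4L'}\|\Psi-\nabla\mathcal L(\Phi)\|_{Q^*}^2.$$
By (21), the last term has mean at most $H/2$. By the optimality of $Y^+$, the two middle terms sum to at most
$$\tau\langle\Psi,\Theta^\star-Y\rangle+\tau h(\Theta^\star)-\tau h(Y^+)+\tfrac J2\big(\|Y-\Theta^\star\|_Q^2-\|Y^+-\Theta^\star\|_Q^2\big).$$
Since $\tau(\Phi-Y)=(1-\tau)(V-\Phi)$, convexity gives
$$\mathcal L(\Phi)+\tau\langle\nabla\mathcal L(\Phi),\Theta^\star-Y\rangle\le\tau\mathcal L(\Theta^\star)+(1-\tau)(\mathcal L(V)-H).$$
Add $h(\Phi^+)\le\tau h(Y^+)+(1-\tau)h(V)$ and use $\tau\le1/2$. This yields
$$\mathbb E\big[\Delta(\Phi^+)+\tfrac J2\|Y^+-\Theta^\star\|_Q^2\big]\le(1-\tau)\Delta(V)+\tfrac J2\|Y-\Theta^\star\|_Q^2.$$
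Average within each epoch and sum over the epochs. By Proposition 1,
$$\tau K\,\mathbb E\Delta(\bar V)\le\Delta(V_0)+\tfrac12\|V_0-\Theta^\star\|_Q^2\le9\Delta(V_0),$$
which proves the first claim.

The function $\omega\mapsto\omega/(\lambda_1\omega+\lambda_2)$ is concave and $\operatorname{tr}\Omega=1$. Hence $\operatorname{tr}Q^{-1}\le N/\lambda$. An epoch therefore takes, on average, at most $Nd+JN^2+dJ\beta N/\lambda\le2Nd$ channel uses. Finally, $K\le37\sqrt{L/\lambda}$. ∎

*Proof of Theorem 2:* Run $\lceil\log_2(4L/(\lambda_1\varepsilon^2))\rceil$ stages from $\Theta_0$. By (19), Proposition 2 and strong convexity, the mean squared error is at most $\varepsilon^2\|\Theta^\star\|_F^2/4$. The expected cost is at most
$$214\,Nd\sqrt{L/\lambda}\,\ln(1/\varepsilon)+C_1d,$$
where $C_1$ depends only on $N,L,\lambda_1,\lambda_2$. Stop the scheme at four times this budget. By Markov's inequality, it succeeds with probability at least $1/2$. This proves the upper bound for small $\varepsilon$.

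For the lower bound, use (18) with $\lambda=\lambda_1+N\lambda_2$. With probability tending to one, $\nabla\mathcal L(X)=-\lambda X$. For $n\ne l$, independence and orthogonal invariance give $\mathbb E\,x_n^Tx_l=0$. By (9) and the Poincaré inequality, $X^TX\to GI$ in probability. Hence
$$\nabla F(X)=\lambda_2X\big(\|X\|_*|X|^{-1}-NI\big)\to0,$$
and strong convexity gives $\|\Theta^\star-X\|_F\to0$ in probability. The proof of the lower bound in (17) thus applies for large $d$. Since $\ln(1/\rho)=2\operatorname{arsinh}\sqrt{\lambda/L}\le2\sqrt{\lambda/L}$, the claim follows for small $\varepsilon$. ∎

## VI. Numerical Results

The table evaluates (15) and the upper bound in (17). No simulation is involved. Its entries are the channel uses per coordinate and per task for each further decimal digit of accuracy on the Gaussian tasks.

| Condition number | Chebyshev iteration | Best linear scheme, any $N$ |
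|---|---|---|
| $9$ | 3.32 | 1.97 |
| $100$ | 11.47 | 6.10 |
| $10^4$ | 115.1 | 57.9 |

The ratio of the two costs tends to two as the condition number grows. The scheme of Section III obtains this gain by updating the model between groups of coordinates.

## VII. Conclusions

We found the optimal error exponent of linear over-the-air schemes for independent Gaussian quadratic tasks in high dimension, and showed that time division attains it. The same converse gives the worst-case cost of quadratic tasks within a factor of two at leading order. Under the conditions of Theorem 2, it also gives the cost of FMTL with a learned task covariance up to an absolute constant. We have not determined the exact worst-case constant, or whether the dimension requirement can be made polylogarithmic in $1/\varepsilon$.

## Appendix A: Proof of Theorem 1

*Part (a).* Let $c_0\le1$ be such that $\mathbb E\operatorname{tr}\Xi_j\le A^Cd^{1-c_0}$ in Lemma 2. Put $\delta=d^{-c_0/4}$, $q=\lceil\delta d\rceil$ and $K=\lceil T/q\rceil$. Pad the scheme with zero measurements to length $Kq$. Define
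$$\Xi=\sum_{k=1}^K\Xi_{kq},\qquad M_k=\Gamma_{kq}(X)+\Xi+\delta I,\qquad u_{nk}=a_{n,kq}+\delta.$$
Since $K\le tN/\delta+1$, we have $\operatorname{tr}\Xi/(\delta d)\approx0$. By Lemma 2,
$$M_k\succeq\rho^2\bigoplus_nu_{nk}I,\qquad 1\le k\le K. \tag{22}$$

By (13), $M_{k-1}-M_k$ is positive semidefinite and has rank at most $q$. Its $n$-th diagonal block has trace $d(u_{n,k-1}-u_{nk})\ge0$. Put
$$\Lambda_k=\sum_n\ln\frac{u_{n,k-1}}{u_{nk}},\qquad\Lambda=\sum_{k=1}^K\Lambda_k.$$
By (22),
$$\operatorname{tr}\big(M_k^{-1}(M_{k-1}-M_k)\big)\le\frac d{\rho^2}\sum_n\Big(\frac{u_{n,k-1}}{u_{nk}}-1\Big)\le\frac d{\rho^2}\Lambda_ke^{\Lambda_k}.$$
The matrix inside the trace has nonnegative eigenvalues, at most $q$ of which are nonzero. Concavity of the logarithm gives
$$\ln\frac{\det M_{k-1}}{\det M_k}\le q\ln\Big(1+\frac{d\Lambda_ke^{\Lambda_k}}{q\rho^2}\Big)\le q\Lambda_k+q\ln\Big(1+\frac{d\Lambda_k}{q\rho^2}\Big).$$
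By (15), $\ln(1+\nu/\rho^2)=\nu$. The tangent at $\nu$ thus gives $\ln(1+s/\rho^2)\le\alpha s+(1-\alpha)\nu$ for $s\ge0$, where $\alpha=1/(\rho^2+\nu)$. Summing over $k$,
$$\ln\frac{\det M_0}{\det M_K}\le(q+\alpha d)\Lambda+(1-\alpha)\nu Kq. \tag{23}$$

We next bound the same ratio from below. Since $M_0\succeq\frac d{d+1}\bigoplus_nu_{n0}I$,
$$\ln\det M_0\ge d\sum_n\ln u_{n0}-N.$$
With $U=\bigoplus_nu_{nK}I$, concavity of $\ln\det$ gives
$$\ln\det M_K\le\ln\det U+\operatorname{tr}(U^{-1}M_K)-Nd\le d\sum_n\ln u_{nK}+\frac{\operatorname{tr}\Xi}\delta.$$
Combining these with (23) and $Kq\le tNd+q$,
$$\Lambda\le\nu tN+\xi,\qquad\xi=\frac{\nu q}d+\frac{q\Lambda+N+\operatorname{tr}\Xi/\delta}{(1-\alpha)d}. \tag{24}$$
Here $1/\alpha=\nu/(1-e^{-\nu})\ge1+\nu/2$, so (16) gives $1-\alpha\ge(1-\rho)/2$. Also, $\Lambda\le N\ln(1+2/(\sigma^2\delta))$ deterministically. Hence $\xi$ is negligible.

By (24) and the arithmetic–geometric mean inequality,
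$$\frac1N\sum_nu_{nK}\ge e^{-\Lambda/N}\min_nu_{n0}\ge e^{-\nu t}(1-\xi)\min_n\|x_n\|^2.$$
Lemma 1 and (9) now show that, up to a negligible term,
$$\|X-\mathbb E_TX\|_F^2\ge\rho^2e^{-\nu t}\|X\|_F^2.$$

It remains to pass to an arbitrary output. Given the received values, $\|\hat\Theta-X\|_F$ is $\sigma^{-2}$-Lipschitz in $\mathbf W$. By the Poincaré inequality and the optimality of the posterior mean,
$$\|\hat\Theta-X\|_F\approx\big(\mathbb E_T\|\hat\Theta-X\|_F^2\big)^{1/2}\ge\big(\mathbb E_T\|X-\mathbb E_TX\|_F^2\big)^{1/2}\approx\|X-\mathbb E_TX\|_F.$$
All bounds are uniform in the seed, and $\|X\|_F^2\approx NG$. Markov's inequality applied to the negligible terms proves (a).

*Part (b).* Fix a task. Put $v_k=\|x-\bar x^{(k)}\|^2$, with $\bar x^{(k)}=0$ for $k<0$. Consider the posterior after slot $k\ge0$, and let $\mathbb E^{(k)}$ denote its expectation.

For $l=1,\dots,p$, let $P_l$ project onto coordinate group $(k-l+1)\bmod p$. The vector $P_lW\bar x^{(k-l)}$ is zero or has been measured, so $P_l\tilde W\bar x^{(k-l)}=0$. By the covariance formula (13),
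$$(\bar x^{(k)})^TS\bar x^{(k)}=\sum_{l=1}^p\mathbb E^{(k)}\|P_l\tilde W(\bar x^{(k)}-\bar x^{(k-l)})\|^2\le\Big(\frac1p+\frac2d\Big)\sum_{l=1}^p\|\bar x^{(k)}-\bar x^{(k-l)}\|^2.$$
By (8), $\|\bar x^{(k)}-\bar x^{(k-l)}\|^2\approx v_{k-l}-v_k$. Substituting into (11) gives
$$v_k\le\frac{\rho^2}p\sum_{l=1}^pv_{k-l}+o(1),$$
where $o(1)$ tends to zero in probability as $d\to\infty$.

Let $\nu_p>0$ solve $\frac{\rho^2}p\sum_{l=1}^pe^{l\nu_p/p}=1$. Since $v_k\approx G$ for $k<0$, induction gives $v_k\le Ge^{-k\nu_p/p}+o(1)$ for $k\le tp$. The equation for $\nu_p$ is a Riemann sum for (15), so $\nu_p\to\nu$ as $p\to\infty$. Taking $k=tp$ and summing over the tasks proves (b). ∎
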